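\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}
\title{Asymptotic independence of stable statistics on the powers and words of random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a statistic on $S_n$ stable if moving one entry of the permutation always changes it by $o(1/\log n)$. After normalization, Spearman's footrule and rho, Kendall's tau and Ulam's metric are stable. We prove that stable statistics with limit laws, evaluated at $\sigma,\sigma^2,\ldots,\sigma^k$ for a uniform $\sigma$ and fixed $k$, have the same joint limit as at $k$ independent uniform permutations. The same holds for any fixed nontrivial words in independent uniform permutations, provided no two are equal or inverse to each other, and the limit is independent of the cycle types. In particular the longest increasing subsequences of such words have independent Tracy--Widom limits.
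\end{abstract}

\section{Introduction}

A metric on the symmetric group turns a permutation into a number, its distance from the identity, and the laws of these numbers underlie the classical tests of rank correlation \cite{Dia}. Taken one at a time they are well understood. The statistics of Spearman and Kendall are asymptotically Gaussian, while that of Ulam has Tracy--Widom fluctuations \cite{BDJ}.

Jiang \cite{Jiang} asked which of these measurements carry separate information. He showed that each of the three is asymptotically independent of the cycle type, and that Spearman's rho remains Gaussian when a uniform permutation $\sigma$ is replaced by $\sigma^2$. He left open the joint law of Spearman's rho at $\sigma$ and at $\sigma^2$. Behind this lies a more general question. Since $\sigma^2$ is a function of $\sigma$, some statistics must detect the relation between the two. Can any of the usual ones do so?

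We show that they cannot, and that the reason has nothing to do with their particular form. Suppose that each statistic changes by $o(1/\log n)$ whenever one entry of the permutation is moved, and has a limit law under the uniform measure. Then their values at $\sigma,\sigma^2,\ldots,\sigma^k$, for fixed $k$, behave in the limit as if these permutations were independent and uniform. More generally this holds for fixed nontrivial words in several independent uniform permutations, as long as no two words are equal or inverse. The statistics need not be sums, and their limits need not be Gaussian. To our knowledge the result is new already for the longest increasing subsequences of $\sigma$ and $\sigma^2$.

Earlier universality results mostly treat one permutation at a time. Jiang's method is to alter a few values so as to reach a uniform permutation. Kammoun \cite{Kam1,Kam2} used couplings of this kind for conjugation invariant permutations, and obtained the Tracy--Widom law when there are $o(n^{1/6})$ cycles. Dubach \cite{Dub} treated limit shapes and pattern counts in general conjugacy classes. For words, the short cycles are well understood, including their joint laws \cite{Nica,HP,PZ}. A single word \cite{AST}, and suitable tuples of words \cite{Poly}, can be coupled with independent uniform permutations up to $o(n)$ values. For the triple $\sigma,\tau,\sigma\tau$, arbitrary statistics are asymptotically independent apart from the sign, by Gowers' theorem on quasirandom groups \cite{Gow}.

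Neither of the last two phenomena occurs for $(\sigma,\sigma^2)$. A coupling is ruled out by counting: at most $n!\,n^{4r}$ pairs lie within $r$ moves, in each coordinate, of a pair of this form, and this is a negligible fraction of all pairs even for $r=n/5$. We use an orthogonality argument instead. The dependence between two statistics is an integral of inner products of their gradients. We construct a self-adjoint operator that nearly annihilates one gradient (Section~4) and nearly fixes the other (Section~5).

\section{Ulam's metric and stable statistics}

We compose permutations from right to left, and picture $\sigma\in S_n$ as the list $\sigma(1),\ldots,\sigma(n)$. A \emph{move} deletes one entry and reinserts it elsewhere. Ulam's metric $d_U(\sigma,\tau)$ is the least number of moves leading from $\sigma$ to $\tau$. It equals $n$ minus the length of a longest common subsequence. The Hamming metric $d_H(\sigma,\tau)=\#\{i:\sigma(i)\ne\tau(i)\}$ is bi-invariant. With $c=(1\,2\,\ldots\,n)$ we have
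\begin{align}\label{two facts}
d_U\le d_H,\qquad d_U(\sigma,\sigma c)\le 1 .
\end{align}
These are the only properties of $d_U$ used in the proofs of the main theorems.

\begin{definition}
A sequence of statistics $T_n:S_n\to\R^r$ is \emph{stable} if $|T_n(\sigma)-T_n(\tau)|\le\delta_n d_U(\sigma,\tau)$ for all $\sigma,\tau$, where $\delta_n\log n\to0$. Its \emph{null limit} is the weak limit of $T_n$ under the uniform measure, when this exists.
\end{definition}

Here are some examples.
\begin{itemize}
\item For fixed $q\ge1$, a move changes Spearman's $\rho_q(\sigma)=\sum_i|\sigma(i)-i|^q$ by $O(n^q)$, and the normalizing factor is $n^{q+1/2}$. Thus $\delta_n=O(n^{-1/2})$. The same order holds for Kendall's tau, the number of descents, and the number of occurrences of a fixed pattern.
\item Let $I_1\ge I_2\ge\cdots$ be the row lengths of the Robinson--Schensted shape, so that $I_1$ is the length of a longest increasing subsequence. By Greene's theorem \cite{Gre}, $I_1+\cdots+I_r$ is the largest size of a union of $r$ increasing subsequences. A move therefore changes each $I_i$ by at most $2$, and the vector $n^{-1/6}(I_i-2\sqrt n)_{i\le r}$ is stable. Its null limit is the law of the top $r$ points of the Airy point process \cite{BDJ,BOO,Joh,Ok}.
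\end{itemize}

For quantitative statements, let $\cF_\delta$ be the set of $f:S_n\to\mathbb C$ with
\begin{align*}
|f|\le1,\qquad |f(\sigma)-f(\tau)|\le\delta\, d_U(\sigma,\tau),
\end{align*}
and let $\bar f$ be the mean of $f$ under the uniform measure. \emph{Throughout, $n\ge4$ and $n^{-1/2}\le\delta\le1$.}

Write $\cyc(\pi)$ for the number of cycles of $\pi$. As in \cite{Jiang}, we shall often change the brackets in the cycle notation. Erasing them gives an $n$-cycle within Hamming distance $\cyc(\pi)$ of $\pi$. Cutting cycles into a total of $K$ arcs, and closing up each arc, changes at most $K$ values. Note also that conjugation by a permutation supported on $m$ points changes at most $2m$ values.

\section{Asymptotic independence}

Two weakly convergent sequences of random vectors are called asymptotically independent if they converge jointly to the product of their limits.

Let $\sigma_1,\ldots,\sigma_d$ be independent and uniform in $S_n$. Let $\cC$ be the orbit of this tuple under simultaneous conjugation. It determines the cycle type of every word in $\sigma_1,\ldots,\sigma_d$, and hence every bi-invariant distance between two words.

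\begin{theorem}\label{words}
Let $w_1,\ldots,w_k$ be nontrivial elements of the free group on $d$ generators, with $w_i\ne w_j^{\pm1}$ for $i\ne j$, and put $\tau_j=w_j(\sigma_1,\ldots,\sigma_d)$. There is a constant $C$, depending only on the words, such that for all $f_1,\ldots,f_k\in\cF_\delta$,
\begin{align}\label{main bound}
\E\,\Big|\,\E\Big[\prod_{j=1}^k f_j(\tau_j)\,\Big|\,\cC\Big]-\prod_{j=1}^k\bar f_j\,\Big|\le C\big(\delta^{1/3}+\delta\log n\big).
\end{align}
Consequently, if $T^1_n,\ldots,T^k_n$ are stable with null limits $\mu_1,\ldots,\mu_k$, then
\begin{align*}
\big(T^1_n(\tau_1),\ldots,T^k_n(\tau_k)\big)\Longrightarrow\mu_1\otimes\cdots\otimes\mu_k ,
\end{align*}
and this vector is asymptotically independent of any sequence of functions of $\cC$ that has a weak limit.
\end{theorem}

For powers we can prescribe the cycle type, and let the exponents grow with $n$.

\begin{theorem}\label{powers}
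Let $\sigma$ be uniform on a conjugacy class of $S_n$ with $K$ cycles, and let $1\le a_1<\cdots<a_k$ be integers. For all $f_1,\ldots,f_k\in\cF_\delta$, with an absolute constant $C$,
\begin{align*}
\Big|\,\E\prod_{j=1}^k f_j(\sigma^{a_j})-\prod_{j=1}^k\bar f_j\,\Big|\le Ck^2\big(\delta^{1/3}+(a_kK+\log n)\,\delta\big).
\end{align*}
\end{theorem}

\begin{remark}
The condition on the words is necessary, since Kendall's tau takes the same value at a permutation and at its inverse. Ulam's metric cannot be replaced by Hamming's. Indeed the normalization of $\sigma\mapsto\rho_2(\sigma^2)$ has Lipschitz constant $O(n^{-1/2})$ for $d_H$, and its value at $\sigma$ is that of the normalized $\rho_2$ at $\sigma^2$.
\end{remark}

\begin{remark}
In Theorem~\ref{powers} the product $K\delta$ has to be small. A class with $K$ cycles, all of length at least $\sqrt n$, has density at most $n^{-K/2}$. If $\Delta$ is the Ulam distance to this class, then $f=(1-5\Delta/K)_+$ equals $1$ on the class, while $\bar f\le n^{-K/10}$. We do not know whether the logarithm is needed in Theorem~\ref{words}, where the cycle types are averaged. We do not claim that the exponent $1/3$ is optimal.
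\end{remark}

\section{Rotation and conjugation}

In this section and the next, $C$ denotes an absolute constant that may change from line to line. On $L^2(S_n)$, with the uniform probability measure, consider the unitary representations
\begin{align*}
(L_gh)(\sigma)=h(g^{-1}\sigma),\qquad (R_gh)(\sigma)=h(\sigma g),\qquad A_g=L_gR_g .
\end{align*}
Every $L_g$ commutes with every $R_{g'}$. The letters $p,q,r$ now denote two-element subsets of $[n]$, identified with transpositions, and $\E_p$ is the uniform average over $p$. Put
\begin{align*}
D=\E_p(1-L_p)=\E_p(1-R_p),\qquad N=\E_p(1-A_p).
\end{align*}
Both operators are positive semidefinite. The kernel of $N$ consists of the class functions. The operator $D$ commutes with all $L_g$ and $R_g$, its kernel consists of the constants, and its least positive eigenvalue is $2/(n-1)$ \cite{DS}. We let $D^{-1}$ vanish on the constants.

A \emph{field} is a family $\varphi=(\varphi_p)$ of functions, with norm $\|\varphi\|^2=\E_p\|\varphi_p\|^2$. A function $h$ has three gradient fields,
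\begin{align*}
\nabla^L_ph=(1-L_p)h,\qquad\nabla^R_ph=(1-R_p)h,\qquad\nabla_ph=(1-A_p)h,
\end{align*}
and $\|\nabla^Lh\|^2=\|\nabla^Rh\|^2=2\ip{h}{Dh}$, while $\|\nabla h\|^2=2\ip{h}{Nh}$.

For disjoint $p,q$, let $X(p,q)$ be the set of the four permutations supported on $p\cup q$ that exchange the sets $p$ and $q$. Each is a product of at most three distinct transpositions $(a\,z)$ with $a\in p$ and $z\in q$. Hence in any unitary representation $U$,
\begin{align}\label{path}
\|(1-U_g)h\|^2\le4\sum_{a\in p,\,z\in q}\|(1-U_{(a\,z)})h\|^2,\qquad g\in X(p,q).
\end{align}
Let $J_{pq}$ be the average of $A_g$ over $g\in X(p,q)$. This set is closed under inversion and under multiplication by $p$, and its elements conjugate $q$ to $p$. Therefore
\begin{align}\label{J}
J_{pq}=J_{qp}=J_{pq}^*,\quad A_pJ_{pq}=J_{pq},\quad J_{pq}L_q=L_pJ_{pq},\quad J_{pq}R_q=R_pJ_{pq}.
\end{align}
Our main tool is the following self-adjoint contraction on fields:
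\begin{align*}
(M\varphi)_p=\E_{q:\,q\cap p=\emptyset}\;J_{pq}\varphi_q .
\end{align*}
If a permutation is drawn as a directed graph with labeled vertices, $M$ averages over the labels of two marked vertices.

Put $Q_p=\E_{q:\,q\cap p=\emptyset}J_{pq}$. From \eqref{J} we get $L_pQ_p=R_pQ_p$, and so
\begin{align}\label{LR}
(M\nabla^Lh)_p=(1-L_p)Q_ph=(1-R_p)Q_ph=(M\nabla^Rh)_p .
\end{align}
Thus $\|M\nabla^Lh\|^2=\ip{h}{\Gamma h}$, where $\Gamma=2\,\E_p\,Q_p(1-L_p)Q_p$. Since $M$ is a contraction, $0\le\Gamma\le2D$. Conjugating by $A_g$ only permutes the terms of $\Gamma$. It follows that $\Gamma$, $N$ and $D$ commute with one another.

Informally, $\Gamma$ measures how much $h$ depends on which arrow of the graph follows which, regardless of the label between them. Multiplication by $c$ changes the successor of every arrow. The next lemma says that this dependence cannot be strong for many rotations at once.

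\begin{lemma}\label{rotation}
If $Dh=\theta h$ with $\theta>0$, and $1\le m\le n$, then
\begin{align*}
\sum_{s=0}^{m-1}\ip{R_c^sh}{\Gamma R_c^sh}\le2\theta\,(1+Cm\sqrt\theta)\,\|h\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $\cA$ be the space of fields with $D\varphi_p=\theta\varphi_p$ and $L_p\varphi_p=-\varphi_p$ for every $p$. Let $R_c$ act on each component of a field, and put $M_s=R_c^{-s}MR_c^s$. By \eqref{J}, $M_s$ is a self-adjoint contraction of $\cA$. It is built in the same way as $M$ from the operators
\begin{align*}
J^s_{pq}=\frac14\sum_{g\in X(p,q)}L_gR_{c^{-s}gc^s}.
\end{align*}
With $p_s=c^{-s}(p)$, we have $L_pR_{p_s}J^s_{pq}=J^s_{pq}$. Hence
\begin{align*}
R_{p_s}(M_s\varphi)_p=-(M_s\varphi)_p,\qquad\varphi\in\cA .
\end{align*}
For distinct $s,u\in\{0,\ldots,m-1\}$ and $\varphi,\psi\in\cA$, this identity for $u$ gives
\begin{align}\label{sign}
\ip{M_s\varphi}{M_u\psi}=\tfrac12\,\E_p\ip{(1-R_{p_u})(M_s\varphi)_p}{(M_u\psi)_p}.
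\end{align}

The operator $R_{p_u}$ commutes with $J^s_{pq}$ unless $p_u$ meets $p_s\cup q_s$. Fix $q$, and choose $p$ uniformly among the pairs disjoint from it. Since $s\not\equiv u$ modulo $n$, the exceptional event has probability at most $C/n$. Moreover the law of $p_u$ is at most $C$ times the uniform law on pairs. By Jensen's inequality,
\begin{align*}
\E_p\|(1-R_{p_u})(M_s\varphi)_p\|^2\le C\,\E_q\E_r\|(1-R_r)\varphi_q\|^2+\frac Cn\|\varphi\|^2\le C\theta\|\varphi\|^2,
\end{align*}
where we used $\theta\ge2/(n-1)$. Together with \eqref{sign}, this shows that $\|M_uM_s\|\le C\sqrt\theta$ on $\cA$.

We finish as in the Cotlar--Stein lemma. If $V\varphi=(M_s\varphi)_{s<m}$, then $VV^*$ is the block matrix $(M_sM_u)_{s,u}$, whose norm is at most $1+Cm\sqrt\theta$. Thus
\begin{align*}
\sum_{s<m}\|M_s\varphi\|^2\le(1+Cm\sqrt\theta)\|\varphi\|^2 .
\end{align*}
Apply this to $\varphi=\nabla^Lh\in\cA$, for which $\|\varphi\|^2=2\theta\|h\|^2$ and $\|M_s\varphi\|=\|M\nabla^LR_c^sh\|$.
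\end{proof}

\begin{corollary}\label{kill}
Every $f\in\cF_\delta$ can be written as $f=\bar f+f'+f''$, where $\|f''\|\le C\delta^{1/3}$, the function $f'$ is orthogonal to all class functions, and
\begin{align*}
\int_0^\infty\|\nabla^Le^{-tN}f'\|^2\,dt\le C,\qquad\int_0^\infty\|M\nabla^Le^{-tN}f'\|^2\,dt\le C\delta^{2/3}.
\end{align*}
The same bounds hold with $\nabla^R$ in place of $\nabla^L$.
\end{corollary}

\begin{remark}
In particular $|\ip{f-\bar f}{\chi}|\le C\delta^{1/3}\|\chi\|$ for every class function $\chi$. So for a single uniform permutation, independence from the cycle type requires only $\delta\to0$.
\end{remark}

\begin{proof}
Let $B=\Gamma D^{-1}$, so that $0\le B\le2$. By \eqref{two facts}, $\ip{f}{Df}\le2\delta^2$ and $\|R_c^sf-f\|\le s\delta$. Summing Lemma~\ref{rotation} over the eigenspaces of $D$ gives
\begin{align*}
\sum_{s<m}\|B^{1/2}R_c^sf\|^2\le2+Cm\ip{f}{D^{1/2}f}\le2+Cm\delta .
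\end{align*}
Hence $\ip{f}{Bf}\le C(m^{-1}+\delta+m^2\delta^2)$. The choice $m=\lceil\delta^{-2/3}\rceil$ yields
\begin{align}\label{B}
\ip{f}{Bf}\le C\delta^{2/3}.
\end{align}

Next, \eqref{LR} gives $\nabla^L_ph=(M\nabla^Lh)_p+(1-L_p)(h-Q_ph)$ for every $h$, and \eqref{path} gives $\E_p\|h-Q_ph\|^2\le32\ip{h}{Nh}$. It follows that
\begin{align*}
D\le\Gamma+128N .
\end{align*}
Expand $f-\bar f$ in a joint eigenbasis of $\Gamma$, $N$ and $D$. Let $f'$ be the part on which $B\le1/2$, and let $f''$ be the rest. Then $\|f''\|^2\le2\ip{f}{Bf}$. On the eigenvectors that make up $f'$ we have $0<D\le256N$, so $f'$ is orthogonal to the kernel of $N$. The two integrals are
\begin{align*}
\ip{f'}{DN^{-1}f'}\le256\qquad\text{and}\qquad\tfrac12\ip{f'}{\Gamma N^{-1}f'}\le128\ip{f}{Bf}.
\end{align*}
Now use \eqref{B}. The statement for $\nabla^R$ follows from \eqref{LR}.
\end{proof}

\section{Detached permutations}

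Let $\pi$ be a long cycle. After a bounded number of changes, $\pi^2$ splits into two long cycles, and $\pi$ almost always jumps from one to the other. We isolate this property.

\begin{definition}
We say that $\pi$ is \emph{$(K,\epsilon)$-detached from} $\pi'$ if there is a permutation $\alpha$, with $\cyc(\alpha)\le K$ and $d_H(\alpha,\pi')\le K$, such that for all but $\epsilon n$ points $v$, the points $v$ and $\pi(v)$ lie in different cycles of $\alpha$, both of length at least $n/K$.
\end{definition}

In that case $\pi^{-1}$ is also $(K,\epsilon)$-detached from $\pi'$. Define a positive semidefinite operator $\Psi_\pi$ on $L^2(S_n)$ by
\begin{align*}
\ip{H}{\Psi_\pi H}=\E_{v,y,z}\big\|(1-R_{(\pi(v)\,z)})(1-R_{(v\,y)})H\big\|^2,
\end{align*}
where $v,y,z$ are independent and uniform in $[n]$, and $(a\,a)$ means the identity.

\begin{lemma}\label{second}
Let $\pi$ be $(K,\epsilon)$-detached from $\pi'$, let $f\in\cF_\delta$, and put $F(x)=f(x\pi'x^{-1})$ for $x\in S_n$. Then
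\begin{align*}
\int_0^\infty\ip{e^{-tD}F}{\Psi_\pi e^{-tD}F}\,dt\le C(\epsilon+K^2\delta^2).
\end{align*}
\end{lemma}

\begin{proof}
The operator $\Psi_\pi$ commutes with $D$, and $\Psi_\pi\le8D$. So $B'=\Psi_\pi D^{-1}$ satisfies $0\le B'\le8$, and the integral equals $\frac12\ip{F}{B'F}$.

Take $\alpha$ as in the definition, and an $n$-cycle $\tilde\alpha$ with $d_H(\alpha,\tilde\alpha)\le K$. Let $\gamma_1$ be a uniform power of $\tilde\alpha$. Independently, let $\gamma_2$ be a product of independent uniform powers of the cycles of $\alpha$. Put $\gamma=\gamma_1\gamma_2$. Since $\gamma_1$ commutes with $\tilde\alpha$ and $\gamma_2$ with $\alpha$, we have $d_H(\gamma\pi'\gamma^{-1},\pi')\le4K$. Therefore
\begin{align}\label{twist}
\|R_\gamma^{-1}F-F\|=\|F-R_\gamma F\|\le4K\delta .
\end{align}

On the other hand, for any $H$,
\begin{align*}
\ip{R_\gamma^{-1}H}{\Psi_\pi R_\gamma^{-1}H}=\E_{v,y,z}\big\|(1-R_{(\gamma\pi(v)\;z)})(1-R_{(\gamma(v)\;y)})H\big\|^2 .
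\end{align*}
Fix $v$ and average over $\gamma,y,z$. If $v$ is not exceptional, then $(\gamma(v),\gamma\pi(v))$ takes each value with probability at most $K^2/n^2$, so the average is at most $4K^2\ip{H}{D^2H}$. If $v$ is exceptional, then $\gamma(v)$ is still uniform, so the average is at most $8\ip{H}{DH}$. Thus
\begin{align*}
\E_\gamma\,R_\gamma\Psi_\pi R_\gamma^{-1}\le4K^2D^2+8\epsilon D .
\end{align*}
Divide by $D$. Since $\ip{F}{DF}\le8\delta^2$, we obtain $\E_\gamma\|B'^{1/2}R_\gamma^{-1}F\|^2\le32K^2\delta^2+8\epsilon$. The lemma follows from this and \eqref{twist}.
\end{proof}

We can now prove the general result, in which only the labeling is random.

\begin{theorem}\label{general}
Let $K\ge\max(k,\log n)$, and let $\pi_1,\ldots,\pi_k\in S_n$ have at most $K$ cycles each. Suppose that for all $i\ne j$, one of $\pi_i,\pi_j$ is $(K,\epsilon)$-detached from the other. If $x$ is uniform in $S_n$ and $f_1,\ldots,f_k\in\cF_\delta$, then
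\begin{align*}
\Big|\,\E\prod_{j=1}^kf_j(x\pi_jx^{-1})-\prod_{j=1}^k\bar f_j\,\Big|\le Ck^2\big(\delta^{1/3}+K\delta+\sqrt\epsilon\,\big).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: uniform marginals.} We start with the change of brackets from \cite{Jiang}. Let $\lambda$ be the cycle type of a uniform permutation independent of $x$, and let $\#\lambda$ be its number of parts, so that $\E(\#\lambda)^2\le C\log^2n$. Erase the brackets of $\pi_j$ and insert new ones according to $\lambda$. The result $\pi_j^\lambda$ is within Hamming distance $K+\#\lambda$ of $\pi_j$, and
\begin{align*}
\tau_j=x\pi_j^\lambda x^{-1}
\end{align*}
is exactly uniform on $S_n$. Replacing every $x\pi_jx^{-1}$ by $\tau_j$ changes the expectation by at most $CkK\delta$. If $\pi_i$ is $(K,\epsilon)$-detached from $\pi_j$, then $\pi_i^\lambda$ is $(K_\lambda,\epsilon+K_\lambda/n)$-detached from $\pi_j^\lambda$, where $K_\lambda=2K+\#\lambda$.

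The law of $\tau=(\tau_1,\ldots,\tau_k)$ is invariant under simultaneous conjugation. So $A_g$ acts unitarily on functions of $\tau$, and $N$, $\nabla$ and $M$ extend to these functions and their fields. For functions of a single $\tau_j$, the operators and the norms agree with those of Section~4. We apply $L_p$ and $R_p$ only to such functions. We write $(\varphi,\psi)=\E_p\E[\varphi_p\psi_p]$ for the bilinear pairing of fields, for which $M$ is symmetric.

\emph{Step 2: reduction to pairs.} We use semigroup interpolation, a standard way to bound covariances (see \cite{Cha}). Put
\begin{align*}
G_j=(e^{-tN}f_j)(\tau_j),\qquad\Phi(t)=\E\prod_jG_j .
\end{align*}
The operator $e^{-tN}$ is an average of conjugations, so it preserves the bound $1$ and the Lipschitz constant for $d_H$. Thus $|G_j|\le1$, and
\begin{align}\label{lip}
|A_gG_j-G_j|\le8\delta\quad\text{whenever $g$ moves at most four points.}
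\end{align}
For any $h$, differentiating $\|e^{-tN}h\|^2$ shows that
\begin{align}\label{energy}
\int_0^\infty\|\nabla e^{-tN}h\|^2\,dt\le\|h\|^2 .
\end{align}

As $t\to\infty$, $e^{-tN}f_j$ tends to the projection of $f_j$ onto the class functions. By Corollary~\ref{kill}, $|\Phi(\infty)-\prod_j\bar f_j|\le Ck\delta^{1/3}$. It remains to bound $\int|\Phi'|$, where
\begin{align*}
\Phi'(t)=-\frac12\sum_i\Big(\nabla G_i,\nabla\prod_{j\ne i}G_j\Big).
\end{align*}
Let $W_{ij}=\prod_{l\ne i,j}G_l$. Telescoping the product and using \eqref{lip}, we can write $\nabla_p\prod_{j\ne i}G_j$ as $\sum_{j\ne i}(W_{ij}+O(k\delta))\nabla_pG_j$. With \eqref{energy} and the Cauchy--Schwarz inequality, this gives
\begin{align}\label{pairs}
\int_0^\infty|\Phi'|\,dt\le\sum_{i<j}\int_0^\infty|(\nabla G_i,W_{ij}\nabla G_j)|\,dt+Ck^3\delta .
\end{align}
The last term is at most $Ck^2K\delta$. Each summand is symmetric in $i$ and $j$. We may therefore fix $i\ne j$ with $\pi_i$ detached from $\pi_j$, and write $W=W_{ij}$ and $\sigma=\tau_i$.

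\emph{Step 3: inserting $M$.} Define the field
\begin{align*}
Y_p=\tfrac12(W+A_pW)\,\nabla_pG_j .
\end{align*}
Then $A_pY_p=-Y_p$ and $\|Y\|\le\|\nabla G_j\|$. Since $\nabla_pG_i\nabla_pG_j$ is invariant under $A_p$, we have $(\nabla G_i,W\nabla G_j)=(\nabla G_i,Y)$.

Decompose $f_i$ as in Corollary~\ref{kill}. By \eqref{energy}, the part $f_i''$ contributes at most $C\delta^{1/3}$ to $\int|(\nabla G_i,Y)|\,dt$. It remains to treat $h=e^{-tN}f_i'$, viewed as a function of $\sigma$. The identity $1-A_p=(1-L_p)-A_p(1-R_p)$, together with $A_pY_p=-Y_p$, gives
\begin{align}\label{split}
(\nabla h,Y)=(\nabla^Rh,Y)+(\nabla^Lh,Y).
\end{align}

Consider the first term. If $p$ is the image of the pair $r$ under $\sigma$, then the permutations $\sigma r$ and $p\sigma$ are equal, so $(\nabla^R_rh)(\sigma)=(\nabla^L_ph)(\sigma)$. Define
\begin{align*}
Z_p(\tau)=Y_{\sigma^{-1}(p)}(\tau).
\end{align*}
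Then $\|Z\|=\|Y\|$, and
\begin{align}\label{insert}
(\nabla^Rh,Y)=(\nabla^Lh,Z)=(M\nabla^Lh,Z)+(\nabla^Lh,Z-MZ).
\end{align}
We claim that
\begin{align}\label{fix}
\int_0^\infty\|Z-MZ\|^2\,dt\le C(\epsilon+K^2\delta^2).
\end{align}
Granting this, apply Cauchy--Schwarz to \eqref{insert}, using Corollary~\ref{kill} and \eqref{energy}. We obtain
\begin{align*}
\int_0^\infty|(\nabla^Rh,Y)|\,dt\le C\big(\delta^{1/3}+K\delta+\sqrt\epsilon\,\big).
\end{align*}
The second term in \eqref{split} equals $(\nabla^Rh,Z')$, where $Z'_p=Y_{\sigma(p)}$. It obeys the same bound, by the same argument with $\pi_i^\lambda$ replaced by its inverse in Step~4. In view of \eqref{pairs}, only \eqref{fix} remains to be proved.

\emph{Step 4: proof of \eqref{fix}.} Fix $\tau$, disjoint pairs $p,q$, and $g\in X(p,q)$. Put $r=\sigma^{-1}(p)$. The preimage of $q$ under $g^{-1}\sigma g$ is $g^{-1}(r)$, and $A_gA_{g^{-1}(r)}=A_rA_g$. Hence
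\begin{align*}
(A_gZ_q)(\tau)=Y_{g^{-1}(r)}(g^{-1}\tau g)=\Big[\tfrac12(1+A_r)A_gW\Big](\tau)\cdot\big[(1-A_r)A_gG_j\big](\tau).
\end{align*}
The value $Z_p(\tau)$ is the same expression without the two occurrences of $A_g$. By \eqref{lip},
\begin{align}\label{pointwise}
|Z_p-A_gZ_q|(\tau)\le\big|[(1-A_r)(1-A_g)G_j](\tau)\big|+8k\delta\,|\nabla_rG_j(\tau)| .
\end{align}
By Jensen's inequality, $\|Z-MZ\|^2$ is at most the mean square of the left side, with $(p,q,g)$ uniform and independent of $(x,\lambda)$. Given $\tau$, the pair $r$ is uniform. So by \eqref{energy}, the last term of \eqref{pointwise} contributes at most $Ck^2\delta^2$ to \eqref{fix}.

For the other term, condition on $\lambda$, and write $\pi=\pi_i^\lambda$ and $F(x)=f_j(x\pi_j^\lambda x^{-1})$. When $G_j$ is viewed as a function of $x$, the operator $A_g$ becomes $L_g$. Thus $G_j=F_t(x)$, where $F_t=e^{-tD}F$. Put
\begin{align*}
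\tilde p=x^{-1}(p),\qquad\tilde q=x^{-1}(q),\qquad\tilde r=x^{-1}(r),\qquad\tilde g=x^{-1}g^{-1}x .
\end{align*}
The triple $(\tilde p,\tilde q,\tilde g)$ has the law of $(p,q,g)$ and is independent of $x$, and $\tilde p=\pi(\tilde r)$. Moreover
\begin{align*}
[(1-A_r)(1-A_g)G_j](\tau)&=F_t(x)-F_t(rx)-F_t(g^{-1}x)+F_t(g^{-1}rx)\\
&=[(1-R_{\tilde g})(1-R_{\tilde r})F_t](x).
\end{align*}
Apply \eqref{path} to the function $(1-R_{\tilde r})F_t$. The mean square of the last expression is at most
\begin{align*}
16\,\E\big\|(1-R_{(\pi(v)\,z)})(1-R_{(v\,y)})F_t\big\|^2,
\end{align*}
where $v,y,z$ are uniform subject to $v\ne y$ and $z\notin\{\pi(v),\pi(y)\}$. This is at most $C\ip{F_t}{\Psi_\pi F_t}$. By Lemma~\ref{second}, its integral over $t$ is at most $C(\epsilon+K_\lambda/n+K_\lambda^2\delta^2)$. Averaging over $\lambda$, and using $1/n\le\delta^2$ and $K\ge\max(k,\log n)$, gives \eqref{fix}.
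\end{proof}

\section{Powers and other words}

\begin{proof}[Proof of Theorem~\ref{powers}]
We may assume that $a_k\le n/2$, since otherwise the bound is trivial. Choose $\pi$ in the given class with $d_H(\pi,c)\le K$. Then $\sigma$ has the law of $x\pi x^{-1}$, and for every $a\ge1$,
\begin{align*}
d_H(\pi^a,c^a)\le aK,\qquad\cyc(\pi^a)\le aK .
\end{align*}
Let $a<b$ be two of the exponents. Let $\alpha$ be the permutation whose cycles are the residue classes modulo $b$ in $[n]$, each in increasing order. It has $b$ cycles, all of length at least $n/(2b)$, and $d_H(\alpha,\pi^b)\le b(K+1)$. All but $a(K+1)$ points $v$ satisfy $\pi^a(v)=v+a$, which is not in the residue class of $v$. Hence $\pi^a$ is $(K',K'/n)$-detached from $\pi^b$, with $K'=2a_kK+\log n$. Apply Theorem~\ref{general}, noting that $\sqrt{K'/n}\le K'\delta$.
\end{proof}

For general words we need to know that there are few cycles, and that one word rarely jumps a short distance along a cycle of another. From now on constants may depend on the words.

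Write $uv$ for the image of a point $v$ under $u(\sigma_1,\ldots,\sigma_d)$. The \emph{Schreier graph} has vertex set $[n]$ and an edge labeled $i$ from each $v$ to $\sigma_i(v)$. A reduced word $u$ spells a non-backtracking walk from $v$ to $uv$. The \emph{rank} of a connected graph is its number of edges, minus its number of vertices, plus one. Our first lemma is deterministic.

\begin{lemma}\label{branch}
Let $w\ne1$ be cyclically reduced and not a proper power, and let $u\notin\langle w\rangle$. For a point $v$ and $t\ge1$, put
\begin{align*}
P=\{v,wv,\ldots,w^tv\},\qquad P'=\{y\in P:uy\in P\}.
\end{align*}
Let $\mathcal G$ be the subgraph traced by $w^t$ from $v$ and by $u$ from the points of $P'$. If $\mathcal G$ has rank $b$, then $|P'|\le C(b+1)$.
\end{lemma}

\begin{proof}
In the Cayley tree of the free group, the elements $w^s$ with $s\in\mathbb Z$ lie on a line, and the elements $w^su$ lie on its right translate by $u$. The stabilizer of the first line is $\langle w\rangle$, because $w$ is not a proper power. So the two lines are distinct, and their union with the segment from $1$ to $u$ has a vertex of degree at least three. Choose $s_0$ so that this remains true when both lines are restricted to $|s|\le s_0$, and call the resulting finite tree $\mathcal T$.

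For all but $4s_0$ points $y\in P'$, both $y$ and $uy$ have the form $w^sv$ with $s_0\le s\le t-s_0$. For such $y$, the covering map $g\mapsto gy$ sends $\mathcal T$ into $\mathcal G$ and is locally injective. Hence $y$ is within bounded distance of a vertex of degree at least three in $\mathcal G$.

Only $v$ and $w^tv$ can have degree one in $\mathcal G$. Since $\sum(\deg-2)=2b-2$, at most $2b$ vertices have degree three or more. All degrees are at most $2d$, and the bound follows.
\end{proof}

\begin{lemma}\label{explore}
Let $w\ne1$, and let $\sigma_1,\ldots,\sigma_d$ be independent and uniform.
\begin{enumerate}
\item For $m\ge1$, the expected number of points on cycles of $w$ of length at most $m$ is at most $Cm$. The expected number of cycles of $w$ is at most $C\log n$.
\item If $u\notin\langle w\rangle$ and $m\ge\sqrt n$, the expected number of points $v$ with $uv\in\{w^sv:|s|\le m\}$ is at most $Cm$.
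\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $w$ is cyclically reduced, of length $\ell$, and not a proper power. Following Broder and Shamir \cite{BS}, we reveal edges as walks traverse them. A step is \emph{free} if its edge is new, and is a \emph{coincidence} if it is free and ends at a vertex already visited. Consider an exploration of $T\le n/2$ steps, each starting at a visited vertex. Given the past, a free step ends at a specified vertex with probability at most $2/n$, and a step is a coincidence with probability at most $2T/n$. The rank of the explored graph is the number of coincidences.

Let $t\le\eta n$, where $\eta>0$ is a small constant. Call a point $y$ on a $t$-cycle of $w$ \emph{simple} if the closed walk spelled by $w^t$ from $y$ visits $y$ only at its two ends. The last step of this walk is then free. Indeed the only earlier step incident to $y$ is the first, and the last step cannot reverse the first, since $w$ is cyclically reduced. So the expected number of simple points on $t$-cycles is at most $2$.

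If $y$ is not simple, the walk visits it at a time not divisible by $\ell$. The remainder of that copy of $w$ is a word $u'$, of length strictly between $0$ and $\ell$, that takes $y$ to a point of the same cycle. There are at most $\ell-1$ such words, and none lies in $\langle w\rangle$. A walk spelled by $u'$ that ends on the cycle is part of the closed walk. Lemma~\ref{branch} therefore shows that a cycle whose closed walk traces a graph of rank $b$ has at most $C_0b$ points that are not simple; here we used $b\ge1$.

Thus either at least half of the points of a $t$-cycle are simple, or its walk has at least $b_t=\lceil t/(2C_0)\rceil$ coincidences. From a given starting point, the latter event has probability at most
\begin{align*}
\binom{\ell t}{b_t}\Big(\frac{2\ell t}{n}\Big)^{b_t}\le\Big(\frac{C_1t}{n}\Big)^{b_t}.
\end{align*}
If $\eta\le1/(2C_1)$, the expected number of points on $t$-cycles is therefore at most $4+C_1t\,2^{1-b_t}\le C$. Part 1 follows by summing over $t$, since there are at most $1/\eta$ longer cycles.

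For part 2 we may assume that $m/n$ is small. Call $y$ \emph{close} if $uy=w^sy$ for some $|s|\le m$. Starting from a uniform point $v$, explore $w^{3m}$, and then explore $u$ from every point of $P=\{v,\ldots,w^{3m}v\}$. The expected number of coincidences is at most $Cm^2/n$. So Lemma~\ref{branch} gives $\E|P'|\le C(1+m^2/n)\le Cm^2/n$. If the cycle of $v$ is longer than $3m$, the points $w^sv$ with $m\le s<2m$ are distinct, and the close ones belong to $P'$. Each $w^sv$ is uniform given the permutations. Hence
\begin{align*}
m\,\PP[\,v\text{ is close and its cycle is longer than }3m\,]\le Cm^2/n .
\end{align*}
The shorter cycles are covered by part 1.

Finally, conjugating both words changes none of the quantities counted. So in general we may take $w=w_0^e$, with $w_0$ as above and $e\ge1$. Each cycle of $w_0$ splits into at most $e$ cycles of $w$, of equal lengths, which gives part 1. If $u\notin\langle w_0\rangle$, part 2 follows from the case of $w_0$. If $u=w_0^a$, then $e$ does not divide $a$. In that case $uv=w^sv$ with $|s|\le m$ puts $v$ on a cycle of $w_0$ of length at most $|a|+em$, and part 1 applies.
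\end{proof}

\begin{proof}[Proof of Theorem~\ref{words}]
Given $\cC$, the tuple $(\tau_j)$ has the law of $(x\pi_jx^{-1})$, where $x$ is uniform and the $\pi_j$ are the values of the words at a representative of $\cC$. Put
\begin{align*}
m=\lceil n\delta^{2/3}\rceil\ge\sqrt n,\qquad K=k+\log n+\frac nm+\sum_j\cyc(\pi_j).
\end{align*}

For $i\ne j$, the words $w_i$ and $w_j$ cannot each be a power of the other. Say that $w_i\notin\langle w_j\rangle$. Cut every cycle of $\pi_j$ of length at least $m$ into arcs with lengths in $[m,2m)$, and close them up. The resulting permutation $\alpha$ satisfies $\cyc(\alpha)\le K$ and $d_H(\alpha,\pi_j)\le K$. The points $v$ and $\pi_i(v)$ lie in different cycles of $\alpha$, of length at least $m\ge n/K$, unless one of them is on a cycle of $\pi_j$ shorter than $m$, or $\pi_i(v)=\pi_j^s(v)$ with $|s|\le2m$.

Let $\epsilon n$ be the total number of these exceptions over all pairs of words. By Lemma~\ref{explore},
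\begin{align*}
\E\epsilon\le C\delta^{2/3},\qquad\E K\le C(\log n+\delta^{-2/3}).
\end{align*}
Apply Theorem~\ref{general} given $\cC$, and take expectations. This proves \eqref{main bound}.

For the last assertion, take $f_j=\exp(\sqrt{-1}\,\xi_j\cdot T^j_n)$ with fixed vectors $\xi_j$. These functions belong to $\cF_\delta$ for some $\delta=o(1/\log n)$. By \eqref{main bound}, the conditional characteristic function given $\cC$ converges in $L^1$ to that of $\mu_1\otimes\cdots\otimes\mu_k$. Multiply by a bounded function of $\cC$ and apply L\'evy's continuity theorem.
\end{proof}

\section{Some applications}

Theorem~\ref{words}, applied to the second example of Section~2, gives the following.

\begin{corollary}
Let $\tau_1,\ldots,\tau_k$ be as in Theorem~\ref{words}, and fix $r$. The vectors $n^{-1/6}(I_i(\tau_j)-2\sqrt n)_{i\le r}$, for $j\le k$, converge jointly to the top $r$ points of $k$ independent Airy point processes. In particular, if $\sigma$ is uniform and $F_2$ is the GUE Tracy--Widom distribution function, then
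\begin{align*}
\lim_{n\to\infty}\PP\big[I_1(\sigma^j)\le2\sqrt n+t_jn^{1/6}\text{ for }j=1,\ldots,k\big]=\prod_{j=1}^kF_2(t_j).
\end{align*}
\end{corollary}

We turn to the question of \cite[Section 6]{Jiang}. It arose from the second-order statistic
\begin{align*}
\rho_2^{(2)}(\sigma)=\sum_i\big(\sigma^2(i)-2\sigma(i)+i\big)^2=4\rho_2(\sigma)-\rho_2(\sigma^2).
\end{align*}
By Hoeffding's theorem \cite{Hoe}, the null limit of $n^{-5/2}(\rho_2-n^3/6)$ is $\mathcal N(0,1/36)$. Its values at $\sigma$ and $\sigma^2$ are asymptotically independent with this same limit, and so
\begin{align*}
n^{-5/2}\big(\rho_2^{(2)}(\sigma)-n^3/2\big)\Longrightarrow\mathcal N(0,17/36).
\end{align*}
Sums of this kind can also be approached through dependency graphs, as in \cite{Dub}. Theorem~\ref{words} covers them together with statistics that have no additive structure.

The powers of one random permutation even suffice to recover a null distribution.

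\begin{corollary}
Let $T_n$ be stable, with Lipschitz constants $\delta_n\ge n^{-1/2}$ and null limit $\mu$. The empirical distribution of $T_n(\sigma),T_n(\sigma^2),\ldots,T_n(\sigma^{m_n})$ converges weakly to $\mu$, in probability, in each of the following cases:
\begin{enumerate}
\item $\sigma$ is uniform in $S_n$, $m_n\to\infty$, and $m_n\delta_n\log n\to0$;
\item $n$ runs through the primes, $\sigma$ is a uniform $n$-cycle, and $m_n=n-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f=\phi\circ T_n$, where $\phi$ is real, bounded and Lipschitz. It suffices to show that $\E f(\sigma^a)-\bar f$ and $\E f(\sigma^a)f(\sigma^b)-\bar f^{\,2}$ tend to zero, uniformly outside a vanishing proportion of the exponents $a,b\le m_n$. In the first case this is Theorem~\ref{powers} with $k=1,2$, averaged over the cycle type.

In the second case, let $m=\lceil n/\log n\rceil$, and write $a\equiv sb$ modulo $n$ with $|s|<n/2$. All but a proportion $O(1/\log n)$ of the pairs have $|s|\ge2m$. For these, cutting the $n$-cycle $c^b$ into arcs with lengths in $[m,2m)$ shows that $c^a$ is $(\log n,0)$-detached from $c^b$. Apply Theorem~\ref{general} with $k=1,2$.
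\end{proof}

\section{Spearman's uniform metric and stable statistics}

The metric $\rho_\infty(\sigma)=\max_i|\sigma(i)-i|$ is not stable, since one well-chosen move can change it completely. It can nevertheless be added to Theorem~\ref{words}, because its value is decided by a bounded number of rare events.

\begin{theorem}
In the setting of Theorem~\ref{words}, let $H_j=(n-\rho_\infty(\tau_j))/\sqrt n$. Then $\PP[H_j>t]\to e^{-t^2}$ for $t>0$. The $2k$ variables $H_j$ and $T^j_n(\tau_j)$ converge jointly to independent limits, and together they are asymptotically independent of any sequence of functions of $\cC$ that has a weak limit.
\end{theorem}

\begin{remark}
For a single uniform permutation, a limit of this form is due to Jiang \cite{Jiang}. The mean of the limiting exponential variable is printed there as $1/2$; the count below gives $1$.
\end{remark}

\begin{proof}
Condition on $\cC$ and write $\tau_j=x\pi_jx^{-1}$. Form the multigraph with an edge $(j,v)$ joining $v$ to $\pi_j(v)$, for each $j$ and $v$. Its degrees are $2k$. Loops and parallel edges come from fixed points of the nontrivial words $w_j$, $w_j^2$ and $w_i^{\pm1}w_j$ with $i\ne j$. By Lemma~\ref{explore}, we may restrict to values of $\cC$ for which there are at most $\sqrt n$ of them.

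Fix $t_1,\ldots,t_k>0$. Call the edge $(j,v)$ \emph{extreme} if $|x(v)-x(\pi_j(v))|\ge n-t_j\sqrt n$, and let $\Xi$ be the number of extreme edges. Thus $\Xi=0$ exactly when $H_j>t_j$ for all $j$. The number of ordered pairs of labels that make $(j,v)$ extreme is $(1+o(1))t_j^2n$, and they use only $O(\sqrt n)$ labels.

Let $U=\prod_jf_j(\tau_j)$, with $f_j\in\cF_\delta$ and $\delta=o(1/\log n)$. For fixed $s$, expand $\E[U\binom\Xi s\mid\cC]$ as a sum over sets of $s$ edges. Loops are never extreme for large $n$. A set covering $V$ vertices consists of extreme edges with probability $O(n^{-V/2})$. There are $O(n)$ choices for each connected component, and $O(\sqrt n)$ for a component made of parallel edges. So the sets that are not vertex-disjoint contribute $o(1)$.

For a vertex-disjoint set, the probability is $1+o(1)$ times the product of the corresponding factors $t_j^2/n$. Conditioning on the labels of its $2s$ vertices changes the mean of $U$ by $O(\delta)$, because a uniform $x$ can be turned into a conditioned one by at most $2s$ transpositions. With $\kappa=\sum_jt_j^2$, we obtain
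\begin{align*}
\E\Big[U\binom\Xi s\,\Big|\,\cC\Big]=\frac{\kappa^s}{s!}\,\E[U\mid\cC]+o(1).
\end{align*}
This also holds for $U=1$. Bonferroni's inequality
\begin{align*}
\Big|1_{\{\Xi=0\}}-\sum_{s<S}(-1)^s\binom\Xi s\Big|\le\binom\Xi S
\end{align*}
now gives $\E[U1_{\{\Xi=0\}}\mid\cC]=e^{-\kappa}\,\E[U\mid\cC]+o(1)$. Combine this with \eqref{main bound}, choosing the $f_j$ as at the end of Section~6.
\end{proof}

\end{document}
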